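# Toeplitz Preconditioners for Finite Element Approximations on Unstructured Meshes: a Characterization of Spectral Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements on quasi-uniform meshes of a Lipschitz polyhedron in $\mathbb R^d$, $d\ge2$, that is piecewise affinely homeomorphic to a cube. The diffusion matrices can be made spectrally equivalent to the multilevel Toeplitz matrices of the Laplacian, by renumbering and diagonal scaling, if and only if the rescaled node sets are uniformly bi-Lipschitz equivalent to a grid. This condition holds in every dimension for meshes built on global minimizers of the centroidal Voronoi energy with a positive Hölder weight. On such meshes a permuted fast Poisson solver, with no smoother or interpolation, gives mesh-independent convergence. The condition fails for certain meshes that differ from the equilateral one in a vanishing fraction of the triangles, and almost surely for dart-throwing meshes in dimensions two and three. In these cases the worst-case number of conjugate gradient iterations diverges for every projected Toeplitz matrix with the given symbol, every numbering, and every uniformly well conditioned diagonal scaling.

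## 1. Introduction

We consider the linear systems produced by finite element approximation of

$$\operatorname{div}(-a\nabla u+\beta u)=F\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=0\ \text{ on }\partial\Omega. \tag{1.1}$$

For a hexagon divided into equilateral triangles, Russo, Serra Capizzano and Tablino Possio [22] proved that a diagonally scaled, projected Toeplitz matrix is an optimal preconditioner. Since mesh generators favour equilateral triangles, they also tried the same Toeplitz matrix on unstructured meshes, and suggested that it remains optimal. They asked for a notion of convergence of a mesh to a structured one, and for the corresponding spectral theory.

We answer this question for quasi-uniform meshes, under the assumptions of Section 2. There are three results.

1. *A characterization* (Theorem 3.3). Some numbering and diagonal scaling give a bounded preconditioned condition number exactly when the nodes can be mapped bijectively onto a grid with bounded distortion of distances. The coefficient $a$ need only be bounded above and away from zero.

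2. *Optimal centroidal Voronoi meshes have this property* (Theorem 4.5). The result concerns global minimizers with a positive Hölder weight, in any dimension. It uses no information on the shape of the Voronoi cells, and so is independent of Gersho's conjecture (see [7]).

3. *Having almost all triangles equilateral is not enough* (Theorem 4.8). Splitting a vanishing fraction of the triangles in the mesh of [22] can make the iteration count of the preconditioned conjugate gradient method (PCG) diverge, for all numberings and all uniformly well conditioned scalings. For $d=2,3$, the same happens almost surely on meshes generated by dart throwing.

Auxiliary space methods [25, 14] also precondition unstructured problems by structured ones. They add a smoother and transfer operators between spaces of different dimensions, and our negative results do not apply to them. Our question is whether the stiffness matrix is itself Toeplitz up to permutation, scaling and spectral equivalence.

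Sufficiency in the characterization rests on the path comparison familiar from support preconditioning [4]. Necessity is the main point. The closest rigidity results we know concern changes of variable that induce isomorphisms of Sobolev spaces [23], and weighted permutations that intertwine graph Laplacians exactly [17]. The geometric obstruction behind the third result is due to Burago and Kleiner [5] and McMullen [20]. We convert it into a statement about eigenvalues and iteration counts.

Section 2 introduces the matrices and the preconditioners. Section 3 proves the characterization and its consequences for Krylov methods. Section 4 treats specific mesh families, and Section 5 lists open problems.

## 2. Finite Element approximation and Toeplitz preconditioning

Let $\Omega$ be a bounded Lipschitz polyhedron in $\mathbb R^d$, $d\ge2$, with a piecewise affine homeomorphism $\Psi:\overline\Omega\to[0,1]^d$. Simple polygons and convex polytopes are examples. We assume that $a\in L^\infty(\Omega)$, that $a\ge a_0>0$, and that $\beta$ is Lipschitz with $\operatorname{div}\beta\ge0$.

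All mesh families are conforming, simplicial and *quasi-uniform*: each simplex has diameter at most $c_0h$ and contains a ball of radius $h/c_0$, where $h\to0$. Let $X$ be the set of interior nodes, $n=\#X\asymp h^{-d}$, and let $\varphi_x$ be the nodal basis. Put

$$A_n(a,\beta)_{xy}=\int_\Omega a\nabla\varphi_y\cdot\nabla\varphi_x-(\beta\cdot\nabla\varphi_x)\varphi_y,\qquad A=h^{2-d}A_n(a,0).$$

The positive constants $c,C$, and those implicit in $\asymp$, are independent of $h$. We take $h$ small, and all cubes are axis-parallel.

Fix a real even symbol $f$ with $f(s)\asymp|s|^2$ on $[-\pi,\pi]^d$. Examples are $f_0(s)=\sum_i(2-2\cos s_i)$ and the equilateral symbol of [22]. For a set $\Lambda\subset\mathbb Z^d$ of $n$ points, the *projected Toeplitz matrix* is $T_\Lambda=(\hat f_{z-z'})_{z,z'\in\Lambda}$. A *numbering* is a bijection $\sigma:X\to\Lambda$. Together with a positive diagonal matrix $D$, it defines the preconditioner

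$$P_{xy}=D_x\,\hat f_{\sigma x-\sigma y}\,D_y . \tag{2.1}$$

The scaling used in [22], in the spirit of Concus and Golub [8], is

$$D_x^2=A_n(a,0)_{xx}/A_n(1,0)_{xx}. \tag{2.2}$$

We write $\kappa(P)$ for the ratio of the extreme eigenvalues of $P^{-1}A$.

Let $N=\lceil n^{1/d}\rceil$, and let $\Lambda_n$ consist of the first $n$ points of $\{1,\dots,N\}^d$ in lexicographic order. Thus $T_{\Lambda_n}$ is a leading principal submatrix of the usual $d$-level Toeplitz matrix. The set $\Lambda_n$ contains at least $N-d$ full layers. We regard it as a subset of $Q_*=[0,N+1]^d$.

**From now on lengths are measured in units of $h$**, so that $X\subset\Omega_h=h^{-1}\Omega$.

**Definition 2.1.** A mesh family is *rectifiable* if there are a constant $L$ and numberings $\tau:X\to\Lambda_n$ such that $L^{-1}|x-y|\le|\tau x-\tau y|\le L|x-y|$ for all $x,y\in X$.

Fix a large constant $b$. A *node system* is a finite set $Y\subset\mathbb R^d$ with mutual distances at least $1/b$, together with a subset $\partial Y$. Two points are *adjacent*, written $x\sim y$, if $0<|x-y|\le3b$. Set

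$$\mathcal E_Y(u)=\sum_{x\sim y}|u(x)-u(y)|^2+\sum_{x\in\partial Y}|u(x)|^2 .$$

We let $\partial X$ be the set of nodes within $3b$ of $\partial\Omega_h$, and $\partial\Lambda$ the set of points with a nearest lattice neighbour outside $\Lambda$. For large $b$, every point of $\Omega_h$ is within $b$ of $X$, and every point of $Q_*$ is within $b$ of $\Lambda_n$.

**Lemma 2.2.** *Uniformly in $h$ and $\Lambda$, we have $u^*Au\asymp\mathcal E_X(u)$ and $v^*T_\Lambda v\asymp\mathcal E_\Lambda(v)$. Moreover, for every $r$,*

$$\sum_{|x-y|\le r}|u(x)-u(y)|^2+\sum_{\operatorname{dist}(x,\partial\Omega_h)\le r}|u(x)|^2\le C_r\,\mathcal E_X(u), \tag{2.3}$$

*and the same holds for $\Lambda_n$ in $Q_*$.*

*Proof.* By scaling on each simplex, $u^*Au$ is equivalent to the sum of $|u(x)-u(y)|^2$ over the mesh edges, with $u=0$ on the boundary. By Parseval's identity, $v^*T_\Lambda v$ is equivalent to the same sum over the edges of $\mathbb Z^d$, with $v=0$ off $\Lambda$. For large $b$, these sums are at most $C\mathcal E_X(u)$ and $C\mathcal E_\Lambda(v)$.

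Conversely, each term of the energies, and of the left side of (2.3), is a squared increment along a path of boundedly many edges. Apply the Cauchy–Schwarz inequality, and note that each edge lies on boundedly many of these paths. ∎

## 3. Spectral analysis in the case of unstructured meshes

### 3.1. Diffusion equations

A numbering that gives spectral equivalence need not be Lipschitz. For $d\ge3$, the Sobolev inequality gives $\max|v|^2\le C\mathcal E_\Lambda(v)$, so two arbitrarily distant labels can be exchanged at bounded cost. We therefore extract a Lipschitz map from the given numbering, and then correct it to a new bijection.

Call a cube $Q$ *regular* for $Y$ if each point of $Q$ is within $b$ of $Y$, and $\partial Y\cap Q$ lies within $3b$ of $\partial Q$. If $U$ is the set of nodes in a subcube of side $r\ge1$ of a regular cube, then

$$\mathcal E_Y(1_U)\le Cr^{d-1}. \tag{3.1}$$

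Let $y(s)$ be a point of $Y$ nearest to $s$. Given $s,t$ in a regular cube, divide $[s,t]$ into steps of length at most $b$ and apply $y(\cdot)$. This gives a *chain* of equal or adjacent nodes from $y(s)$ to $y(t)$. If $s,t$ are independent and uniform in a subcube of side $R$, then

$$\mathbb P(\text{the chain contains a given node})\le CR^{1-d}. \tag{3.2}$$

Indeed, if $s$ is at distance $r$ from that node, then $t$ must lie in a cone of solid angle $O(\min(1,r^{1-d}))$. Averaging over $s$ gives (3.2).

Now let $\sigma:Y\to Y'$ be a bijection of node systems, let $D:Y\to[1/M,M]$, and put $Ju=(Du)\circ\sigma^{-1}$. Call $W\subset Y$, and also its image $\sigma W$, *good* if

$$M^{-1}\mathcal E_Y(u)\le\mathcal E_{Y'}(Ju)\le M\mathcal E_Y(u)\quad\text{for all }u\text{ supported in }W.$$

This setting is symmetric in $Y$ and $Y'$. In the next two lemmas, constants depend only on $M,b,d$.

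**Lemma 3.1.** *There is $L$ with the following property. Let $Q_0$ be regular for $Y$, of side at least $L$, and let $Y\cap Q_0$ be good. Then there is an $L$-Lipschitz map $g:Y\cap Q_0\to\sigma(Y\cap Q_0)$ such that, for every good $S\subset Y'$,*

$$\#\{x\in Y\cap Q_0:\ 1_S(\sigma x)\ne1_S(gx)\}\le L\,\mathcal E_{Y'}(1_S). \tag{3.3}$$

*Proof.* Let $R$ be large, to be fixed below. Until then, constants do not depend on $R$. Call a cube $Q$ of side $R$ admissible if the concentric cube $3Q$ lies in $Q_0$. For such a cube, take a $C/R$-Lipschitz cutoff $0\le\psi\le1$, equal to $1$ on $Q$ and to $0$ outside $2Q$. It vanishes on $\partial Y$, so $\mathcal E_Y(\psi)\le CR^{d-2}$.

For $|\xi|\le1/R$, put $u_\xi(x)=e^{i\xi\cdot\sigma x}\psi(x)$. Since $Ju_\xi(z)=e^{i\xi\cdot z}J\psi(z)$,

$$\mathcal E_{Y'}(Ju_\xi)\le2\mathcal E_{Y'}(J\psi)+C|\xi|^2\|J\psi\|_2^2\le CR^{d-2}.$$

Using goodness again, we obtain

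$$\sum_{x\sim y,\ x,y\in Q}|e^{i\xi\cdot(\sigma x-\sigma y)}-1|^2\le CR^{d-2}.$$

Call an adjacent pair *long* if $|\sigma x-\sigma y|\ge R$. For a long pair, the summand has mean at least $c$ over $|\xi|\le1/R$. Hence $Q$ contains at most $CR^{d-2}$ long pairs.

By (3.2), the chain between two random points $s,t\in\frac12Q$ has no long link with probability at least $1-C/R$. In that event $|\sigma y(s)-\sigma y(t)|\le CR^2$. Fix $R$ so large that this probability is at least $3/4$, and that two cubes of side $R/2$ with centres at most $1$ apart share more than half their volume.

By Fubini's theorem, there is $s_Q\in\frac12Q$ such that $|\sigma y(s_Q)-\sigma y(t)|\le CR^2$ for at least three quarters of the points $t\in\frac12Q$. If two admissible cubes $Q,\tilde Q$ have centres at most $1$ apart, some $t$ serves both. Therefore

$$|\sigma y(s_Q)-\sigma y(s_{\tilde Q})|\le CR^2 .$$

For $x\in Y\cap Q_0$, let $Q(x)$ be the admissible cube whose centre is nearest to $x$. Put $\pi x=y(s_{Q(x)})$ and $g=\sigma\circ\pi$, so that $|\pi x-x|\le C$. The admissible centres form a convex set, so $|gx-gx'|\le C(|x-x'|+1)$. Since $Y$ is separated, $g$ is Lipschitz.

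Finally, let $u=J^{-1}1_S$. If $x$ is counted in (3.3), then $u$ is zero at one of the points $x,\pi x$ and at least $1/M$ at the other. Joining $x$ to $\pi x$ by a chain bounds the count by

$$M^2\sum_x|u(x)-u(\pi x)|^2\le C\mathcal E_Y(u)\le C\mathcal E_{Y'}(1_S).\qquad∎$$

**Lemma 3.2.** *Suppose that Lemma 3.1 applies to $\sigma$ on $Q_0$ and to $\sigma^{-1}$ on $Q_0'$, giving maps $g$ and $g'$. If $g$ takes values in $Q_0'$ and both cubes are large enough, then $|g'gx-x|\le C$ on $Y\cap Q_0$.*

*Proof.* Let $U$ be the set of nodes in a subcube of $Q_0$ of side $r$ containing $x$. Then $g(U)$ lies in a subcube of $Q_0'$ of side $L\sqrt d\,r$. Let $S$ be the set of nodes of that subcube.

By (3.1) and (3.3), used in both directions, all but $Cr^{d-1}$ points $y\in U$ satisfy $\sigma y\in S$ and $g'\sigma y\in U$. Since $\#U\ge cr^d$, such a point exists when $r$ is a large constant. Then

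$$|g'gx-x|\le L|gx-\sigma y|+|g'\sigma y-x|\le C.\qquad∎$$

**Theorem 3.3.** *Under the assumptions of Section 2, the following are equivalent.*

*(i) There are numberings $\sigma:X\to\Lambda_n$ and positive diagonal matrices $D$ for which $\kappa(P)$ is bounded.*

*(ii) The same holds with $D=I$.*

*(iii) The mesh family is rectifiable.*

*Every numbering as in Definition 2.1 satisfies (ii).*

*Proof.* Transplant $X$ to $Q_*$ by the uniformly bi-Lipschitz map $x\mapsto(N+1)\Psi(hx)$. After enlarging $b$, Lemma 2.2 and its proof remain valid, and $Q_*$ is regular for both $X$ and $\Lambda_n$. Clearly (ii) implies (i).

*(i) implies (iii).* Multiply $D$ by a scalar so that $u^*Pu\asymp u^*Au$. Comparing diagonal entries gives $D_x\asymp1$. Thus $X$ is good for some fixed $M$. Take $g,g'$ from Lemma 3.1 with $Q_0=Q_0'=Q_*$.

For $S\subset\Lambda_n$, let $\operatorname{cut}S$ be the number of adjacent pairs with exactly one end in $S$. We claim that

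$$|\#g^{-1}S-\#S|\le C\operatorname{cut}S. \tag{3.4}$$

Both sides are unchanged by complementation, so assume $\#S\le n/2$. A random chain in $Q_*$ joins $S$ to its complement with probability at least $c\#S/n$. Hence (3.2) gives $\#S\le CN\operatorname{cut}S$.

Each point of $\partial\Lambda_n$ is among the first two or last two points of a coordinate line of $\Lambda_n$ having at least $N-d$ points. A line that meets $S$ either lies in $S$ or contains a cut pair. Consequently,

$$\#(S\cap\partial\Lambda_n)\le C(\operatorname{cut}S+\#S/N)\le C\operatorname{cut}S.$$

Thus $\mathcal E_{\Lambda_n}(1_S)\le C\operatorname{cut}S$, and (3.3) yields (3.4).

We next use the matching argument of Laczkovich [18] and Whyte [24]. Let $S_j$ be the set of points within $j$ adjacency steps of $S$, and put $m_j=\#(S_j\setminus S)$. Suppose that $\#g^{-1}S_r<\#S$. Applying (3.4) to $S_j$ gives

$$m_j<C\operatorname{cut}S_j\le C'(m_{j+1}-m_j),\qquad0\le j\le r.$$

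Hence $m_1>0$ and $m_{r+1}\ge(1+1/C')^rm_1$. However, each point of $S_{r+1}\setminus S$ is within $r$ steps of $S_1\setminus S$, so $m_{r+1}\le Cr^dm_1$. This is impossible for a large constant $r$.

For that $r$, we have $\#g^{-1}S_r\ge\#S$ for every $S$. Hall's theorem gives a bijection $\tau:X\to\Lambda_n$ with $|\tau x-gx|\le3br$. By Lemma 3.2, also $|\tau^{-1}z-g'z|\le C$. As both sets are separated, $\tau$ and $\tau^{-1}$ are uniformly Lipschitz.

*(iii) implies (ii).* We first check that $\tau$ respects the boundary. Extend it to an $L$-Lipschitz map $\bar\tau:Q_*\to Q_*$, using Kirszbraun's theorem and projection onto $Q_*$. Then $|\bar\tau s-\bar\tau t|\ge|s-t|/L-C$.

Let $r=\operatorname{dist}(x,\partial Q_*)$, and suppose that $r/L>C$. On the sphere $|v|=r$, the homotopy

$$\bar\tau\Big(x+\frac v{1+t}\Big)-\bar\tau\Big(x-\frac{tv}{1+t}\Big),\qquad0\le t\le1,$$

has norm at least $r/L-C$ and ends in an odd map. By Borsuk's theorem, its degree is odd. Therefore the image of $\bar\tau$ contains the open ball of radius $r/L-C$ about $\tau x$, and

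$$\operatorname{dist}(\tau x,\partial Q_*)\ge L^{-1}\operatorname{dist}(x,\partial Q_*)-C.$$

The same holds for $\tau^{-1}$. Now (2.3) gives $\mathcal E_X(u)\asymp\mathcal E_{\Lambda_n}(u\circ\tau^{-1})$, and Lemma 2.2 gives (ii). ∎

### 3.2. Convection-diffusion equations and complexity

**Corollary 3.4.** *For a rectifiable family, form $P$ with the numbering $\tau$. Take $D=I$ or, if $a$ is Lipschitz, the scaling (2.2). Then PCG for $A_n(a,0)$ converges linearly at a rate independent of $h$. So does preconditioned GMRES for $A_n(a,\beta)$, when it minimizes the $P^{-1}$-norm of the residual.*

*Proof.* For $D=I$, Theorem 3.3 gives $u^*Pu\asymp u^*Au$. In case (2.2), $D_x\asymp1$, and the values of $D$ at adjacent nodes differ by $O(h)$. By the Friedrichs inequality,

$$\mathcal E_X(D^{\pm1}u)\le C\mathcal E_X(u)+Ch^2\|u\|_2^2\le C\mathcal E_X(u),$$

so the equivalence persists. This proves the claim for PCG.

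The bilinear form of (1.1) is bounded and coercive on $H_0^1(\Omega)$. Hence $h^{2-d}P^{-1/2}A_n(a,\beta)P^{-1/2}$ has norm at most $C$ and symmetric part at least $cI$. By [12], $j$ steps of GMRES multiply the residual norm by at most $(1-c^2/C^2)^{j/2}$. ∎

For $f=f_0$, let $T$ be the full Toeplitz matrix on $\{1,\dots,N\}^d$, and let $\Pi$ be the restriction to $\Lambda_n$. One may replace $T_{\Lambda_n}^{-1}$ by $\Pi T^{-1}\Pi^T$. Indeed, the quadratic form of $(\Pi T^{-1}\Pi^T)^{-1}$ is the least $T$-energy of an extension from $\Lambda_n$. It is at most the form of $T_{\Lambda_n}$, and at least $c\mathcal E_{\Lambda_n}$ by (2.3) on the full grid. Applying the preconditioner then requires only permutations, diagonal matrices and sine transforms, at a cost of $O(n\log n)$.

## 4. Analysis of specific mesh families

### 4.1. A counting criterion

We adapt to bounded polyhedra the summability criterion of [6, 2]. The next lemma is a simplicial version of a construction of Rivière and Ye [21].

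**Lemma 4.1.** *Let $S$ be a triangulated polyhedron with connected interior. Let $\lambda$ be constant on each simplex, with mean $1$ and values in $[1/M,M]$. There is a piecewise affine homeomorphism of $S$, fixing $\partial S$, that pushes $\lambda\,dx$ to $dx$ and has bi-Lipschitz constant at most $1+C\|\lambda-1\|_\infty$. Here $C$ depends only on $M$ and the similarity class of the triangulation.*

*Proof.* Given a convex polytope and an interior point $o$, a *move* fixes the complement of the polytope, sends $o$ to another interior point, and is affine on each cone from $o$ over a facet. We use two kinds.

- In a simplex, the images of the $d+1$ cones can have any positive volumes with the correct sum.
- In a bipyramid, let $o$ be the point where the segment between the apices crosses the base. Sliding $o$ along that segment gives a constant Jacobian on each half. Every positive pair of Jacobians with mean $1$ occurs.

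Composing one move with the inverse of another, we can push any positive density that is constant on these pieces to any other such density of equal mass.

Suppose that two simplices share a facet $\Gamma$. Choose interior points $o_1,o_2$ of the two simplices, collinear with the barycentre of $\Gamma$. Use the bipyramid with apices $o_1,o_2$ to transfer a small mass across $\Gamma$. Then use moves in the two simplices, centred at $o_1$ and $o_2$, to make the density constant on each again.

Divide the segment from $\lambda$ to $1$ into a fixed large number of steps, and realize each step by transfers along a spanning tree of the dual graph. All intermediate densities are bounded away from zero and lie within $C\|\lambda-1\|_\infty$ of $1$. Each of the boundedly many moves therefore has bi-Lipschitz constant $1+O(\|\lambda-1\|_\infty)$. ∎

Fix a triangulation of $\Omega$ and dilate it to $\Omega_h$. Let $\mathcal S_k$ be its $k$-th Freudenthal refinement, in which each simplex has $2^d$ children. The simplices have size $\asymp\ell_k=2^{-k}/h$ and fall into finitely many similarity classes [3].

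Assign nodes on interfaces to simplices consistently across levels, and put $\nu(S)=\#(X\cap S)/|S|$. Let $K$ be the last level with $\ell_K\ge R_0$, where the constant $R_0$ is so large that $\nu(S)\asymp1$ up to that level. Define

$$\delta_k=\max\{|\nu(S')-\nu(S)|:\ S\in\mathcal S_k,\ S'\text{ a child of }S\}.$$

**Proposition 4.2.** *If $\sum_{k<K}\delta_k$ is bounded independently of $h$, the family is rectifiable.*

*Proof.* Let $\nu_k$ equal $\nu(S)$ on each $S\in\mathcal S_k$. Applying Lemma 4.1 in each such simplex gives a map that pushes $\nu_{k+1}$ to $\nu_k$, with bi-Lipschitz constant at most $1+C\delta_k$. One further map pushes $\nu_0$ to a constant. Their composition $\Phi$ is uniformly bi-Lipschitz and pushes $\nu_K$ to a constant. Divide each $S\in\mathcal S_K$ into sets $V_x$ of equal volume, one for each of its nodes. Then all the sets $\Phi(V_x)$ have equal volume.

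For $\Lambda_n$ in $Q_*$, we have $\nu(S)=1+O(1/\ell_k)$. The same construction therefore gives a map $\Phi'$ and sets $V_z'$.

By Lemma 4.1, applied to the normalized $|\det D\Psi|$, we may assume that $\Psi$ has constant Jacobian. Rescale it to a map $\Psi_h:\overline{\Omega_h}\to Q_*$. The matrix with entries

$$n\,|\Psi_h\Phi(V_x)\cap\Phi'(V'_z)|\,/\,|Q_*|$$

is doubly stochastic, so its support contains a permutation $\tau$. This bijection is within bounded distance of the uniformly bi-Lipschitz map $\Phi'^{-1}\Psi_h\Phi$. Since both node sets are separated, $\tau$ is uniformly bi-Lipschitz. ∎

The equilateral mesh of the hexagon has $\delta_k=O(1/\ell_k)$, so it is rectifiable. Thus Theorem 3.3 also holds with the hexagonal projected Toeplitz matrix of [22] in place of $T_{\Lambda_n}$, whenever the sizes agree.

### 4.2. Optimal centroidal Voronoi meshes

Let $w$ be a positive function on $\overline\Omega$, Hölder continuous with exponent $\alpha>0$. Centroidal Voronoi mesh generation [9] seeks to minimize

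$$\mathcal F(Z)=\int_{\Omega_h}w(hx)\operatorname{dist}(x,Z\cup Z_\partial)^2\,dx,$$

where $Z_\partial\subset\partial\Omega_h$ is a prescribed, possibly empty, set of boundary nodes.

**Definition 4.3.** A quasi-uniform family is *CVT-optimal* if $X$ is obtained from a global minimizer $Z$ of $\mathcal F$ among $n$-point sets by moving each point a uniformly bounded distance.

The connectivity is arbitrary, and the permitted displacement allows for local smoothing. Quasi-uniformity is natural here: for $Z_\partial=\emptyset$, Gruber [16] proved that the separation and covering radius of minimizers are comparable to their mean spacing.

The macroscopic distribution of minimizers is classical [13, 16]. We need a summable estimate over all intermediate scales. We obtain it by local replacement, in the spirit of [1], together with the boundary shielding used in quantization theory [13].

Put $q=2/d$, and define

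$$e(m)=\min_{Z\subset[0,1]^d,\ \#Z\le m}\int_{[0,1]^d}\operatorname{dist}(x,Z)^2dx,\qquad\gamma=\inf_{m\ge1}m^qe(m).$$

We have $\gamma>0$, since $m$ balls of volume $1/(2m)$ cover at most half of the cube.

Let $Q$ be a cube of side $R\ge2$. Let $Z_0$ be a maximal $1$-separated subset of the layer $\{x\in Q:\operatorname{dist}(x,\partial Q)\le1\}$. Then $\#Z_0\le CR^{d-1}$, and $\operatorname{dist}(x,Z_0)\le\max(1,\operatorname{dist}(x,\partial Q))$ on $Q$. Outside the layer, replacing any locally finite set $Z$ by $(Z\cap Q)\cup Z_0$ therefore cannot increase the distance function on $Q$. With $m'=\#(Z\cap Q)+\#Z_0$, this gives

$$\gamma R^{d+2}m'^{-q}\le R^{d+2}e(m')\le\int_Q\operatorname{dist}(x,Z)^2dx+CR^{d-1}. \tag{4.1}$$

**Lemma 4.4.** *For all $m\ge1$, we have $e(m)\le\gamma m^{-q}(1+Cm^{-1/(2d)})$.*

*Proof.* Given a large $R$, choose $j$ with $j^qe(j)\le\gamma(1+1/R)$. Dilate an optimal $j$-point configuration to a cube of volume $j$, and extend it periodically to a set $Z$. This set has density at most $1$, and the mean of $\operatorname{dist}(\cdot,Z)^2$ is at most $\gamma(1+1/R)$. Averaging over translations, we find a cube $Q$ of side $R$ with

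$$\gamma^{-1}\int_Q\operatorname{dist}(x,Z)^2dx+q\,\#(Z\cap Q)\le(1+q+1/R)R^d.$$

Writing $m'=tR^d$ in (4.1), we get

$$t^{-q}+qt\le\gamma^{-1}R^2e(m')+qt\le1+q+C/R.$$

The convex function on the left has the nondegenerate minimum $1+q$ at $t=1$. Hence $|t-1|\le C_1R^{-1/2}$, and then $e(m')\le\gamma R^{-2}(1+CR^{-1/2})$.

For large $m$, choose $R$ so that $R^d(1+C_1R^{-1/2})=m$. Then $m'\le m$, and $e(m)\le e(m')$ proves the claim. Small values of $m$ are absorbed in $C$. ∎

**Theorem 4.5.** *In every dimension $d\ge2$, a CVT-optimal family is rectifiable. In particular, Corollary 3.4 applies to it.*

*Proof.* Enlarge $b$ so that each point of $\Omega_h$ is within $b$ of the minimizer $Z$. Each unit ball contains boundedly many points of $Z$. Take $R_0$ large, let $S\in\mathcal S_k$ with $k<K$, and put $R=\ell_k^{1/2}$.

Consider the cubes of a grid of side $R$ that lie in $S$, at distance at least $b$ from $\partial S$. Let $Q_1,Q_2$ be two of them, containing $t_1R^d$ and $t_2R^d$ points of $Z$. Then $t_i\asymp1$. Put $\bar t=(t_1+t_2)/2$.

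From each $Q_i$, delete the points farther than $b$ from $\partial Q_i$. This leaves the distance function unchanged outside the two cubes. Insert in each cube a scaled optimal configuration of $\lfloor\bar tR^d-CR^{d-1}\rfloor$ points, with $C$ large enough that the total number of points does not increase. By minimality, $\mathcal F$ cannot have decreased.

On $S$, the weight is constant up to a factor $1+O(2^{-k\alpha})$. On $Q_i$, the set $Z_\partial$ does not affect the original distance function. Bound the old energy in the two cubes from below by (4.1), and the new energy from above by Lemma 4.4. After division by $\gamma R^d$, the result is

$$t_1^{-q}+t_2^{-q}\le2\bar t^{\,-q}+C(R^{-1/2}+2^{-k\alpha}).$$

Since $t^{-q}$ is strongly convex on the relevant interval,

$$|t_1-t_2|\le C(R^{-1/4}+2^{-k\alpha/2}).$$

The simplex $S$, and each of its children, is a union of such cubes apart from a boundary layer. That layer has volume $O(R\ell_k^{d-1})$ and contains $O(R\ell_k^{d-1})$ points. Passing from $Z$ to $X$ changes each count by $O(\ell_k^{d-1})$. Therefore

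$$\delta_k\le C(\ell_k^{-1/8}+2^{-k\alpha/2}).$$

Both terms have bounded sums over $k<K$, so Proposition 4.2 applies. ∎

### 4.3. Asymptotically equilateral and random meshes

An unbounded condition number does not rule out a bounded iteration count, since it may be caused by a few outliers. We therefore study the count directly. Let $\iota(P)$ be the least $j$ such that, for every initial error, $j$ steps of PCG for $A$ reduce the energy norm of the error by at least a factor two. We use two published results.

**(G)** Greenbaum [15]: $\iota(P)\le j$ if and only if some polynomial $p$ of degree at most $j$ satisfies $p(0)=1$ and $|p|\le1/2$ on the spectrum of $P^{-1}A$.

**(BK)** Burago and Kleiner [5] (see also [20], and [10, Theorem 4.1] for all $d\ge2$): there is a continuous $\rho_0:[0,1]^d\to[1,1.05]$ for which no bi-Lipschitz map $G:[0,1]^d\to\mathbb R^d$ satisfies $|G(E)|=\int_E\rho_0$ for all Borel sets $E$.

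Any positive multiple $\rho$ of $\rho_0$ has the same property. A cube $Q=x_0+[0,k]^d\subset\Omega_h$ is an *$\varepsilon$-copy* of $\rho$ if $k\ge1/\varepsilon$ and

$$\Big|k^{-d}\#\big(X\cap(x_0+kB)\big)-\int_B\rho\Big|\le\varepsilon\quad\text{for every cube }B\subset[0,1]^d.$$

Call a family *rich* if the following holds for one such $\rho$. For every $\varepsilon>0$, there are $k$ and $c_\varepsilon>0$ such that all sufficiently fine meshes contain at least $c_\varepsilon n$ disjoint $\varepsilon$-copies of side $k$.

**Lemma 4.6.** *For a rich family and any $M>1$, there is $c_M>0$ with the following property. For small $h$, every $\Lambda$, every $\sigma$ and every $D:X\to[1/M,M]$, the pencil of forms $\mathcal E_\Lambda(Ju)$, $\mathcal E_X(u)$ has at least $c_Mn$ eigenvalues outside $[1/M,M]$.*

*Proof.* For a copy $Q$ of side $k$, put

$$W(Q)=\{y\in X:\ \|\sigma y-\sigma x\|_\infty\le k^2/2\text{ for some }x\in X\cap Q\}.$$

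*Step 1. There is $\varepsilon>0$, independent of $h,\Lambda,\sigma,D$, such that for every $\varepsilon$-copy either $\sigma W(Q)$ meets $\partial\Lambda$ or $W(Q)$ is not good.*

Suppose that there are counterexamples with $\varepsilon\to0$, and hence $k\to\infty$. The cube $Q$ is regular for $X$, so Lemma 3.1 gives a map $g$ on $X\cap Q$. Let $Q'$ be the cube of side $k^2$ centred at a value $z_0$ of $g$. It contains no point of $\partial\Lambda$, so all its lattice points belong to $\Lambda$. Thus $Q'$ is regular and $\Lambda\cap Q'$ is good. Lemma 3.1 gives $g'$ on this set. For large $k$, the range of $g$ lies in $Q'$, so Lemma 3.2 applies.

Extend the maps

$$s\mapsto k^{-1}\big(g(x_0+ks)-z_0\big),\qquad t\mapsto k^{-1}\big(g'(z_0+kt)-x_0\big)$$

with Lipschitz constant $L$. Along a subsequence, they converge locally uniformly to $G:[0,1]^d\to\mathbb R^d$ and $G':\mathbb R^d\to\mathbb R^d$. By Lemma 3.2, $G'G=\mathrm{id}$, so $G$ is bi-Lipschitz.

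Let $B$ be an open cube and $S=\Lambda\cap(z_0+kB)$. By (3.1) and (3.3), $\#g^{-1}S\le\#S+O(k^{d-1})$. A neighbourhood of any compact subset of $G^{-1}B$ is eventually mapped into $B$ by the rescaled maps. Dividing by $k^d$, we obtain

$$\int_{G^{-1}B}\rho\le|B|.$$

The same argument for $g'$ gives, for open cubes $B\subset[0,1]^d$,

$$|G(B)|\le|G'^{-1}B|\le\int_B\rho.$$

Covering $G(E)$ and $E$ by cubes shows that $|G(E)|=\int_E\rho$ for every Borel set $E$. This contradicts (BK).

*Step 2. There are many localized test vectors.* Fix this $\varepsilon$, and take the $c_\varepsilon n$ copies of side $k$. For a constant $C_k$, each $W(Q)$ has at most $C_k$ points, and each node belongs to at most $C_k$ of these sets. Put $\eta=c_\varepsilon/(2C_k)$.

If $\#\partial\Lambda\le\eta n$, then at least $c_\varepsilon n/2$ of the sets $W(Q)$ are not good. Each supports a vector whose quotient $\mathcal E_\Lambda(Ju)/\mathcal E_X(u)$ lies outside $[1/M,M]$.

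If $\#\partial\Lambda>\eta n$, partition space into cubes of a fixed large side $r$. For small $h$, at most $Cn/r^d$ of them meet $X$, and each contains at most $Cr^d$ nodes. Hence at least $c\eta n/r^d$ cubes contain at least $c\eta r^d$ points of $\sigma^{-1}\partial\Lambda$. Discard the $o(n)$ cubes that meet $\partial X$. The indicator $u$ of a remaining cube satisfies

$$\mathcal E_X(u)\le Cr^{d-1},\qquad\mathcal E_\Lambda(Ju)\ge c\eta M^{-2}r^d.$$

Its quotient exceeds $M$ when $r$ is large.

*Step 3. Selection.* In either case we have at least $cn$ test vectors, whose supports have bounded size and bounded overlap. Both adjacency graphs have bounded degree. A greedy selection therefore gives $c'n$ vectors whose supports are disjoint and nonadjacent in both graphs. They are orthogonal for both forms, and at least half have their quotients on the same side of $[1/M,M]$. The min-max principle completes the proof. ∎

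**Proposition 4.7.** *For a rich family and every $\Delta\ge1$,*

$$\min\{\iota(P):\ \Lambda,\sigma\text{ arbitrary},\ \max_xD_x\le\Delta\min_xD_x\}\longrightarrow\infty\quad(h\to0). \tag{4.2}$$

*Proof.* Suppose that $\iota(P)\le j$ along a subsequence. Normalize so that $1\le D_x\le\Delta$. Let $\mu_n$ be the normalized counting measure of the eigenvalues of $P^{-1}A$. We first show that these measures are tight on $(0,\infty)$.

By the Rayleigh–Ritz principle and Weyl's law on $\Omega$, the matrix $A$ has at most $Ct^{d/2}n$ eigenvalues below $t$. The same holds for $T_\Lambda$, by the argument of Li and Yau [19]. Namely, the Fourier transforms of orthonormal eigenvectors satisfy $\sum_i|\hat v_i(s)|^2\le n$ by Bessel's inequality. Each eigenvector with eigenvalue below $t$ has at least half of its Fourier mass in $\{f\le2t\}$, a set of measure $O(t^{d/2})$.

Since $A$ and $P$ have bounded norms, the min-max principle shows that $P^{-1}A$ has at most $Ct^{d/2}n$ eigenvalues outside $[t,1/t]$. Hence a further subsequence of $\mu_n$ converges weakly to a probability measure $\mu$ on $(0,\infty)$. By Lemmas 2.2 and 4.6, its support is not contained in any interval $[1/M,M]$. In particular, the support is infinite.

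Take the polynomials $p_n$ given by (G). Every point of $\operatorname{supp}\mu$ is a limit of eigenvalues, so interpolation near $j+1$ distinct support points bounds the coefficients of $p_n$. A limit polynomial $p$ satisfies $p(0)=1$ and $|p|\le1/2$ on $\operatorname{supp}\mu$. If the support accumulates at $0$, this is impossible. If the support is unbounded, then $p$ is constant, which is also impossible. ∎

Property (4.2) also implies that $\inf\kappa(P)\to\infty$, with no restriction on $D$. Indeed, a bound on $\kappa(P)$ bounds both $\iota(P)$ and, by comparison of diagonal entries, $\max D/\min D$.

In *dart throwing*, independent uniform points are drawn in $\Omega_h$ indefinitely. A point is accepted if it is at distance at least $1$ from all previously accepted points and from any prescribed boundary nodes. See [11] for its use in Delaunay meshing.

**Theorem 4.8.** *Fix $a$ and $f$ as in Section 2, and let $h=1/m$, $m\in\mathbb N$.*

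*(a) Let $\Omega$ be the regular hexagon of side $1$. There is a quasi-uniform family satisfying (4.2) for every $\Delta$, obtained from the equilateral meshes by splitting $o(n)$ triangles at their barycentres.*

*(b) Let $d\in\{2,3\}$. Almost surely, (4.2) holds for every $\Delta$ and every quasi-uniform family whose nodes agree with the accepted darts outside a boundary layer of bounded width in mesh units.*

*Proof.* (a) The equilateral mesh has $\theta=2/\sqrt3$ nodes and $2\theta$ triangles per unit area. For a large integer $i$, divide a square $x_0+[0,i^2]^2$ into subsquares $B$ of side $i$. In each of them, split

$$\Big\lfloor\theta\int_B\big(\rho_0((x-x_0)/i^2)-1\big)\,dx\Big\rfloor$$

of the triangles it contains. The square becomes a $C/i$-copy of $\theta\rho_0$, and all angles remain at least $\pi/6$.

Given $j$, choose disjoint squares $B_i\subset\Omega$, one for each large $i$, with total area at most $1/j$. In $h^{-1}B_i$, perform this construction on a maximal array of disjoint squares of side $i^2$. The resulting family is rich, and a fraction $O(1/j)$ of the triangles is split.

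By Proposition 4.7, there is $h_j$ such that, for this family, the minimum in (4.2) with $\Delta=j$ exceeds $j$ whenever $h\le h_j$. Choose the $h_j$ strictly decreasing to zero, and use the $j$-th family for $h_{j+1}<h\le h_j$.

(b) We may let the darts arrive as a unit Poisson process in $\Omega_h\times[0,\infty)$. Extend $\rho_0$ continuously to $\mathbb R^d$, with values in $[1,1.05]$. Let $Q=x_0+[0,k]^d\subset\Omega_h$ be at distance more than $3$ from $\partial\Omega_h$.

On each line of $x_0+\mathbb R\times(1.1\,\mathbb Z)^{d-1}$, mark points so that the integral of $\rho_0((x-x_0)/k)$ between consecutive marks equals $1.1$. The marks are more than $1.04$ apart, and their covering radius is at most $0.55\sqrt3<0.96$. Retain the marks within distance $1$ of $Q$.

Consider the event that, up to time $1$, exactly one dart lands within $0.01$ of each retained mark, and no other dart lands within distance $3$ of $Q$. On this event all those darts are accepted, and every later dart in $Q$ is rejected. Thus, for any given $\varepsilon$ and large enough $k$, the cube $Q$ is an $\varepsilon$-copy of $1.1^{-d}\rho_0$.

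The event has a positive probability that depends on $k$ but not on $h$. The events are independent for cubes with disjoint $3$-neighbourhoods. There are at least $c_kh^{-d}$ such cubes, and only $o(h^{-d})$ meet a boundary layer of bounded width. By Chernoff's bound and the Borel–Cantelli lemma, almost surely a fixed fraction of the events occurs for all small $h$. Taking countably many $\varepsilon\to0$ shows that the family is rich, and Proposition 4.7 applies. ∎

In case (a), take $a=1$ and the equilateral symbol. With the natural numbering, extended arbitrarily to the new nodes, $A$ and the projected Toeplitz matrix differ by a matrix of rank $o(n)$. The preconditioned eigenvalues are therefore weakly clustered at $1$. Thus neither the spectral symbol nor weak clustering decides whether an optimal Toeplitz preconditioner exists.

## 5. Perspectives and open problems

The numbering in Proposition 4.2 is constructive: it requires piecewise affine maps and one perfect matching in a bipartite graph of bounded degree. We have not estimated the constants or tested the construction numerically, so its practical efficiency remains to be assessed.

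Three theoretical questions remain open.

- The proof of Theorem 4.5 exchanges points between two cubes. It does not cover general stationary points or local minimizers, such as those reached by Lloyd's algorithm.
- Theorem 4.8 gives no rate of divergence. For random meshes the growth may be too slow to observe.
- Graded meshes are outside our assumptions. A characterization for them would have to combine the geometry of the mesh graph with scalings that may be far from uniform.
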